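\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\renewcommand\labelenumi{(\roman{enumi})}
\DeclareMathOperator{\Span}{span}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\tilde{\Omega}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}

\title{\LARGE \bf
Unavoidable Compensators in the Dynamic Feedback Linearization of Discrete-Time Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Large classes of flat discrete-time systems can be linearized by attaching shift-chains. We show that dynamic feedback linearization in general requires compensators of unbounded complexity. The results are local at an equilibrium and concern feedbacks with an invertible linear approximation. First, take any polynomial compensator that has an invertible state Jacobian and is itself linearizable by analytic dynamic feedback. We construct a linearizable polynomial system for which every analytic linearizing feedback contains this compensator as a subsystem. Second, for every $e\geq1$ we give a polynomial two-input system that is linearizable by dynamic feedback, but not by any composition of smooth feedbacks each of which is endogenous or has fewer than $e$ states.
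\end{abstract}

\section{INTRODUCTION}

The dynamic feedback linearization problem asks for a compensator that makes a given nonlinear system equivalent to a controllable linear one, see e.g. \cite{Charlet}. The flat systems of Fliess, L\'evine, Martin and Rouchon \cite{Fliess95}, \cite{Fliess99} are those for which the compensator can be chosen endogenous, i.e. such that its variables are determined by those of the plant. Since neither the order nor the equations of the compensator are known in advance, it is important to know whether the search can be confined to compensators of some simple type.

In discrete time, Aranda-Bricaire and Moog \cite{Aranda} showed that it is not enough to consider compensators whose variables are determined by forward-shifts of the system variables. Their example is covered by the wider notion of flatness of Diwold, Kolar and Sch\"oberl \cite{Diwold}, which also admits backward-shifts (see also \cite{Guillot}). Whether every dynamic feedback linearizable system is flat in this sense is posed as an open question in \cite{Diwold}. For continuous-time systems with two inputs, such an implication is asserted in the preprint \cite{Ollivier}.

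For important classes of flat systems, very simple compensators suffice. Schrotshamer, Kolar and Sch\"oberl \cite{SKS} proved that a two-input system with an $(x,u)$-flat output becomes static feedback linearizable after attaching a chain of forward-shifts (prolongations) and a chain of backward-shifts (prelongations). Forward- and backward-flat systems with more inputs are treated in \cite{SKSmulti}, and tests for these two subclasses are given in \cite{KolarTest} and \cite{SKStest}. A shift-chain is a composition of feedbacks with one state each. One may therefore hope that every linearizable system can be handled by shift-chains together with some further building blocks, such as accumulators, stable filters, or arbitrary compensators of small order.

We prove two theorems that rule this out. Both are local at an equilibrium and concern regular feedbacks, i.e. feedbacks with an invertible linear approximation. Theorem~\ref{thm:universal} starts from any polynomial compensator $\lambda^+=h(\lambda,p)$ with invertible $\partial_\lambda h$ that is itself linearizable by analytic dynamic feedback. It provides a linearizable system such that \emph{every} analytic linearizing feedback contains the equations $\lambda^+=h(\lambda,p)$. Thus nonlinear dynamics of any order, stable or not, can be forced on the compensator. In this construction the number of inputs depends on $h$. Theorem~\ref{thm:two} concerns two inputs. For every $e$ it gives a linearizable system such that every decomposition of every smooth linearizing feedback has a factor that is not endogenous and has at least $e$ states. In particular, these systems are not flat, so the inclusion considered in \cite{Diwold} is strict.

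Several ingredients have well-known ancestors. We differentiate the parameterizing map with respect to its highest and its lowest shift. This is a two-sided version of the argument behind the ruled-manifold criterion \cite{Rouchon}, \cite{Sluis} and its counterpart for forward-flat systems \cite{KolarDec}. Our systems accumulate bilinear terms, as does Example~1 of \cite{Diwold}. In the two-input case we adjoin a fundamental matrix, as in difference Galois theory \cite{vdPS}, and obstruct a reduction to lower order by means of a Lie algebra. For earlier work on reducing differential and difference equations to lower order, see \cite{Singer} and \cite{Nishioka}.

Section~\ref{sec:dfl} fixes the definitions, and Section~\ref{sec:mixed} derives a condition on mixed derivatives of the parameterizing map. Section~\ref{sec:universal} treats prescribed compensators and Section~\ref{sec:two} two-input systems. Three auxiliary results are proved in the appendix.

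\paragraph*{Notation}
We write $\delta$ for the forward-shift, $x^+=\delta x$, and $x_{[k]}=\delta^kx$ for $k\in\mathbb{Z}$. The symbol $x_{[k,l]}$ collects $x_{[k]},\ldots,x_{[l]}$. Superscripts denote components.

\section{DYNAMIC FEEDBACK LINEARIZATION OF DISCRETE-TIME SYSTEMS}\label{sec:dfl}

Consider a smooth system
\begin{equation}\label{eq:sys}
x^+=f(x,u),\qquad \dim(x)=n,\quad\dim(u)=m,
\end{equation}
near an equilibrium $(x_0,u_0)$. We call it \emph{linearly controllable} if its linear approximation $(A,B)$ at the equilibrium is controllable. It is \emph{flat} \cite{Diwold} if there is an $m$-tuple of functions of finitely many forward- and backward-shifts of $(x,u)$ such that $x$ and $u$ are locally functions of finitely many shifts of this $m$-tuple.

\begin{defn}\label{def:feedback}
Consider a smooth feedback
\begin{equation}\label{eq:feedback}
z^+=\alpha(x,z,v),\quad u=\beta(x,z,v),\quad \dim(v)=m,
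\end{equation}
near an equilibrium of the closed loop that lies over $(x_0,u_0)$. It is called
\begin{enumerate}
\item \emph{regular} if the transfer matrix from $v$ to $u$ of the linear approximation of the closed loop is nonsingular;
\item \emph{linearizing} if it is regular and a state- and input transformation brings the closed loop into Brunovsky form;
\item \emph{endogenous} if, along the closed-loop trajectories near the equilibrium, $z$ and $v$ are smooth functions of finitely many forward- and backward-shifts of $(x,u)$.
\end{enumerate}
A linearizing feedback is \emph{analytic} if $\alpha$, $\beta$ and the transformation in (ii) are analytic.
\end{defn}

Feedbacks are \emph{composed} by applying each one to the closed loop produced by the preceding ones. Invertible input transformations, prolongations and prelongations are endogenous. It is convenient to replace a linearizing feedback by the following object.

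\begin{defn}
A \emph{parameterization} of \eqref{eq:sys} consists of smooth germs $x=F_x$, $u=F_u$ in finitely many of the independent variables $y_{[k]}\in\mathbb{R}^m$, $k\in\mathbb{Z}$, which take the value $(x_0,u_0)$ at $y=0$ and satisfy $\delta F_x=f(F_x,F_u)$. Put
\[
G_u(s)=\sum\nolimits_k\partial_{y_{[k]}}F_u(0)\,s^k
\]
and define $G_x(s)$ likewise. The parameterization is \emph{regular} if $\det G_u(s)\not\equiv0$.
\end{defn}

In contrast to flatness, $y$ need not be a function of the system variables. Every parameterization satisfies
\begin{equation}\label{eq:linpart}
(sI-A)G_x(s)=BG_u(s).
\end{equation}

\begin{lem}\label{lem:param}
The system \eqref{eq:sys} has a linearizing feedback if and only if it is linearly controllable and has a regular parameterization. The same holds in the analytic category. For every regular parameterization of a linearly controllable system, $F_x$ is a submersion at $y=0$.
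\end{lem}

\begin{proof}
Given a linearizing feedback, express $x$ and $u$ by the Brunovsky coordinates $y^j_{[0,r_j]}$ of the closed loop, centered at the equilibrium. This is a parameterization. The linear part $G_v(s)$ of $v$ is nonsingular, since $v$ depends invertibly on the highest shifts $y^j_{[r_j]}$. The matrix $G_u$ is the product of the transfer matrix from $v$ to $u$ and $G_v$, so it is nonsingular. Since the linear approximation of the closed loop is controllable, so is $(A,B)$.

Conversely, let $c$ be a constant row with $cG_x\equiv0$. By \eqref{eq:linpart} and regularity, $c(sI-A)^{-1}B\equiv0$, and controllability gives $c=0$. Hence $F_x$ is a submersion. We now proceed as in \cite[Theorem 3]{Diwold}. After shifting $y$, we may assume that $F_x$ depends on $y_{[0,r-1]}$ and $F_u$ on $y_{[0,r]}$ for some integer $r$. Complete $F_x$ to a local diffeomorphism $(x,z)=(F_x,F_z)(y_{[0,r-1]})$ and put $v=y_{[r]}$. Written in the coordinates $(x,z,v)$, the equations $z^+=\delta F_z$, $u=F_u$ form a feedback whose closed loop consists of $m$ shift-chains. Its transfer matrix from $v$ to $u$ is $s^{-r}G_u(s)$.
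\end{proof}

\section{MIXED DERIVATIVES OF THE PARAMETERIZING MAP}\label{sec:mixed}

Let $\cL$ be the field of fractions of the ring of real formal power series in finitely many of the variables $y^j_{[k]}$. A smooth parameterization is replaced by its Taylor series, which satisfies the same identities. For analytic parameterizations we may use convergent series instead, and we do so in Section~\ref{sec:universal}. In both cases $\delta$ is an automorphism of $\cL$.

An element of $\cL$ \emph{depends} on a variable if the corresponding partial derivative is nonzero. The \emph{window} of a tuple of elements is the smallest interval containing every $k$ such that the tuple depends on some $y^j_{[k]}$. We write $\partial_k$ for the derivative with respect to a component of $y_{[k]}$. For a fixed component, $\partial_{k+1}\delta=\delta\partial_k$.

\begin{lem}\label{lem:mixed}
Let $e\geq1$ and let $\xi,c,w\in\cL$ satisfy
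\begin{equation}\label{eq:acc}
\delta^e\xi=c\,\xi+w,\qquad c\neq0 .
\end{equation}
If the window of $w$ lies in $[M,N]$ and that of $c$ in $[M+1,N]$, then
\[
\partial_M\partial_N(w/c)=0
\]
for every choice of components of $y_{[M]}$ and $y_{[N]}$.
\end{lem}

\begin{proof}
Suppose that $\xi$ has a nonempty window $[k,l]$. If $k<M$, applying $\partial_k$ to \eqref{eq:acc} gives $0=c\,\partial_k\xi$ for all components, a contradiction. If $l+e>N$, the left-hand side of \eqref{eq:acc} depends on $y_{[l+e]}$ and the right-hand side does not. Hence the window of $\xi$ lies in $[M,N-e]$. In
\[
w/c=(\delta^e\xi)/c-\xi ,
\]
the first term is therefore independent of $y_{[M]}$ and the second of $y_{[N]}$.
\end{proof}

The lemma needs no bound on the number of shifts and no inverse of the parameterization. If $w/c$ is bilinear in a signal and one of its shifts, it gives a bilinear equation between the derivatives of that signal at the two ends of its window. Below we use two different shifts and eliminate one of these derivatives. What remains is a difference equation for the other one.

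\section{LINEARIZATION WITH A PRESCRIBED COMPENSATOR}\label{sec:universal}

Consider a compensator
\begin{equation}\label{eq:comp}
\lambda^+=h(\lambda,p),\qquad\dim(\lambda)=d,\quad\dim(p)=q ,
\end{equation}
which we also regard as a system with the input $p$.

\begin{thm}\label{thm:universal}
Let $h$ be polynomial with $h(0,0)=0$ and $\det\partial_\lambda h(0,0)\neq0$, and let \eqref{eq:comp} have an analytic linearizing feedback around the origin. For every sufficiently small $\varepsilon>0$ there is a polynomial system $\Sigma_h$, whose state $x$ contains $p$, with the following properties around its equilibrium at the origin.
\begin{enumerate}
\item $\Sigma_h$ has an analytic linearizing feedback. If \eqref{eq:comp} is flat, then $\Sigma_h$ extended by \eqref{eq:comp} is flat.
\item For every analytic linearizing feedback \eqref{eq:feedback} of $\Sigma_h$, there is an analytic change of coordinates $(x,z)\mapsto(x,\lambda,\bar z)$ after which the feedback reads
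\begin{align*}
\lambda^+&=h(\lambda,p),\\
\bar z^+&=\bar\alpha(x,\lambda,\bar z,v),\qquad u=\bar\beta(x,\lambda,\bar z,v).
\end{align*}
The equilibrium value $\lambda_0$ of $\lambda$ satisfies $|\lambda_0|\leq\varepsilon$.
\end{enumerate}
\end{thm}

If $1$ is not an eigenvalue of $\partial_\lambda h(0,0)$, then the origin is an isolated fixed point of $h(\cdot,0)$, and $\lambda_0=0$ for small $\varepsilon$.

\subsection{Construction of the System}

By Lemma~\ref{lem:param}, \eqref{eq:comp} is linearly controllable. Choose $\varepsilon$ so small that at all points $(\lambda,0)$ with $|\lambda|\leq\varepsilon$ the matrix $\partial_\lambda h$ is invertible and the pair $(\partial_\lambda h,\partial_ph)$ is controllable. Write
\[
h^i(\lambda,p)=\sum\nolimits_{|J|\leq\ell}h^i_J(p)\,\lambda^J,\qquad \ell\geq1,
\]
with multi-indices $J$, and let $E_i$ be the $i$th unit multi-index. Let $\mathcal{I}$ consist of all $J$ with $|J|\leq\ell$ and one further index $*$. Near $\lambda=0$ define an analytic map $\phi$ with values in $\mathbb{R}^{\mathcal{I}}$ by
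\[
\phi^J(\lambda)=\lambda^J,\qquad
\phi^*(\lambda)=\Big(\varepsilon^2-\sum\nolimits_{1\leq|J|\leq\ell}\lambda^{2J}\Big)^{1/2}.
\]
Let $\mathcal{Q}$ be the set of matrices $Q$ of the following bilinear forms $t^TQ\,\bar t$ on $\mathbb{R}^{\mathcal{I}}$:
\begin{align}
&t^j\bar t^{\,k}-t^k\bar t^{\,j}, && j,k\in\mathcal{I},\label{eq:Q1}\\
&\varepsilon^2t^0\bar t^{\,0}-\sum\nolimits_{j\in\mathcal{I}\setminus\{0\}}t^j\bar t^{\,j},\label{eq:Q2}\\
&t^0\bar t^{\,J+E_i}-t^J\bar t^{\,E_i}, && |J|<\ell,\ i\leq d.\label{eq:Q3}
\end{align}
Define matrices $H_i(p)$, $i=1,\ldots,d$, by
\begin{equation}\label{eq:H}
t^TH_i(p)\,\bar t=t^0\bar t^{\,E_i}-\Big(\sum\nolimits_Jh^i_J(p)\,t^J\Big)\bar t^{\,0}.
\end{equation}
By construction,
\begin{equation}\label{eq:isotropic}
\phi(\lambda)^TQ\phi(\lambda)=0,\quad
\phi(\lambda)^TH_i(p)\,\phi(h(\lambda,p))=0 .
\end{equation}

Let $X$ be a signal with values in the real $\mathcal{I}\times\mathcal{I}$ matrices. Let $w^1,\ldots,w^K$ be a list of all entries of
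\begin{align}
&XQX_{[1]}\ \ (Q\in\mathcal{Q}),\quad XH_i(p_{[1]})X_{[2]}\ \ (i\leq d),\label{eq:w1}\\
&X\otimes p_{[1]},\quad p\otimes p_{[1]},\quad p\otimes X_{[1]} .\label{eq:w2}
\end{align}
Choose distinct nonzero real numbers $\theta_1,\ldots,\theta_K$. The system $\Sigma_h$ has the state $x=(X,X_{[1]},p,p_{[1]},\xi)$ and the input $u=(X_{[2]},p_{[2]})$. It consists of the shift-chains for $X$ and $p$ and the equations
\begin{equation}\label{eq:plant}
\xi^{k,+}=\theta_k\xi^k+X^{00}+w^k,\qquad k=1,\ldots,K.
\end{equation}
The $w^k$ do not contribute to the linear approximation at the origin. Since the $\theta_k$ are distinct, $\Sigma_h$ is linearly controllable. Its extension by \eqref{eq:comp} is also linearly controllable at every equilibrium with $x=0$ and $|\lambda_0|\leq\varepsilon$, because in the linear approximation $\xi$ is driven only by $X^{00}$ and $\lambda$ only by $p$.

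\subsection{Sufficiency of the Compensator}

We first prove part (i) of Theorem~\ref{thm:universal}.

\begin{proof}
Extend $\Sigma_h$ by \eqref{eq:comp} and put $S=\phi(\lambda)\phi(\lambda_{[1]})^T$. Since $S^{00}=1$, there is a unique decomposition
\[
X=\mu S+\bar X,\qquad \mu=X^{00},\quad\bar X^{00}=0 .
\]
From \eqref{eq:isotropic} we get
\[
SQS_{[1]}=0,\qquad SH_i(p_{[1]})S_{[2]}=0 .
\]
Thus the terms of \eqref{eq:w1} that are quadratic in $\mu_{[0,2]}$ cancel, and every $w^k$ is affine in $\mu_{[0,2]}$. The coefficients are analytic functions of shifts of $\eta=(\bar X,\lambda,p)$ and vanish at $\eta=0$.

Consequently, $(\mu,\mu_{[1]},\xi)$ is the state of an affine system with the scalar input $\mu_{[2]}$ and coefficients depending on $\eta$, which is controllable for $\eta=0$. Proposition~\ref{prop:ltv} in the appendix provides a scalar function $\hat y$ of this state and of shifts of $\eta$ which, for given $\eta$, freely parameterizes the solutions. If \eqref{eq:comp} is flat, then a flat output of \eqref{eq:comp}, the free entries of $\bar X$, and $\hat y$ form a flat output of the extended system.

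In general, take a regular analytic parameterization of \eqref{eq:comp} by $\bar y\in\mathbb{R}^q$. Then $y=(\bar y,\bar X,\hat y)$ has $q+|\mathcal{I}|^2=\dim(u)$ components and parameterizes $\Sigma_h$. The linear part of $y\mapsto(p,\bar X,\mu)$ is block triangular with nonsingular diagonal blocks, and $X=\mu S(0)+\bar X$ to first order. Hence the parameterization is regular, and Lemma~\ref{lem:param} applies.
\end{proof}

\subsection{Necessity of the Compensator}

We now prove part (ii) of Theorem~\ref{thm:universal}.

\begin{proof}
Let $y^j_{[0,r_j-1]}$, $j=1,\ldots,m$, be the Brunovsky state of the closed loop. We regard all variables as elements of the field $\cL$ of real meromorphic germs.

\emph{Step 1: \eqref{eq:comp} has a solution in $\cL$.}
By regularity, $(X,p)$ has a nonempty window $[M,N]$. Choose components of $y_{[M]}$ and $y_{[N]}$ with $\partial_M(X,p)\neq0$ and $\partial_N(X,p)\neq0$. Apply Lemma~\ref{lem:mixed} to \eqref{eq:plant}, with the interval $[M,N+2]$ for the entries of $XH_iX_{[2]}$ and $[M,N+1]$ for all others. The term $X^{00}$ does not contribute to the mixed derivative.

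The first two products in \eqref{eq:w2} give $\partial_M(X,p)\otimes\delta(\partial_Np)=0$. Hence $\partial_Np=0$ and $\partial_NX\neq0$. The third product then gives $\partial_Mp=0$, so $\partial_MX\neq0$. Since $p_{[1]}$ depends neither on $y_{[M]}$ nor on $y_{[N+2]}$, the products \eqref{eq:w1} give
\begin{align*}
(\partial_MX)\,Q\,\delta(\partial_NX)&=0,\\
(\partial_MX)\,H_i(p_{[1]})\,\delta^2(\partial_NX)&=0 .
\end{align*}
Let $\rho^T$ be a nonzero row of $\partial_MX$ and $t$ a nonzero column of $\partial_NX$. Then $\rho^TQ\,\delta t=0$ and $\rho^TH_i(p_{[1]})\,\delta^2t=0$. The forms \eqref{eq:Q1} show that $\rho$ is a nonzero multiple of $\delta t$. After a backward-shift we obtain
\begin{equation}\label{eq:t}
t^TQt=0\quad(Q\in\mathcal{Q}),\qquad t^TH_i(p)\,\delta t=0 .
\end{equation}
A sum of squares in $\cL$ vanishes only if all its terms do. Thus \eqref{eq:Q2} implies $t^0\neq0$, and we rescale $t$ to $t^0=1$. Put $\lambda^i=t^{E_i}$. The forms \eqref{eq:Q3} give $t^J=\lambda^J$ by induction on $|J|$, so the last equation of \eqref{eq:t} becomes
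\begin{equation}\label{eq:sol}
\delta\lambda=h(\lambda,p).
\end{equation}
By \eqref{eq:Q2}, $|\lambda|\leq\varepsilon$ on a dense subset of a neighborhood of $y=0$.

\emph{Step 2: $\lambda$ is analytic.}
Write $\lambda$ as a quotient of series in a finite set $y'$ of variables. For large $k$, the shifted quotient $\delta^{-k}\lambda$ involves a set $y''$ disjoint from $y'$. Iterating \eqref{eq:sol} gives
\[
\lambda=\Psi(\delta^{-k}\lambda,\,p_{[-k,-1]})
\]
with a polynomial $\Psi$. On a box around the origin where all these series converge, this identity holds wherever the two denominators are nonzero. Fix $y''$ at a point where the denominator of $\delta^{-k}\lambda$ is nonzero, and set all remaining variables outside $y'$ to zero. The right-hand side is then analytic in $y'$ near $0$. Hence $\lambda$ is an analytic germ, and $\lambda_0=\lambda(0)$ satisfies $|\lambda_0|\leq\varepsilon$ and $h(\lambda_0,0)=\lambda_0$.

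\emph{Step 3: $\lambda$ is a function of the closed-loop state.}
Since $p$ is part of $x$, it depends only on the variables $y^j_{[0,r_j-1]}$. Fix $j$ and suppose that $\lambda$ depends on some shift of $y^j$. Let $k$ and $l$ be the lowest and the highest such shift. If $k<0$, differentiating \eqref{eq:sol} gives $0=\partial_\lambda h\cdot\partial_{y^j_{[k]}}\lambda$, which contradicts the invertibility of $\partial_\lambda h(\lambda_0,0)$. Moreover, $\delta\lambda$ depends on $y^j_{[l+1]}$, and the right-hand side of \eqref{eq:sol} can do so only through $p$. Hence $l+1\leq r_j-1$. It follows that $\lambda=\Lambda(x,z)$ with an analytic map $\Lambda$.

\emph{Step 4: $\lambda$ is independent of $x$.}
The germs $(x,\lambda,u)$ form a regular parameterization of $\Sigma_h$ extended by \eqref{eq:comp}, which is linearly controllable at $(0,\lambda_0)$. By Lemma~\ref{lem:param}, $(x,z)\mapsto(x,\Lambda(x,z))$ is a submersion. Completing it by suitable components $\bar z$ of $z$ gives the required coordinates.
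\end{proof}

\begin{rem}
Linearizability of the compensator is also necessary. Suppose that \eqref{eq:comp} is part of a linearizing feedback of some plant, with $p$ a tuple of distinct, possibly delayed, inputs of that plant. Then \eqref{eq:comp} is linearly controllable at the corresponding equilibrium, and the linear part $G_p(s)$ has a nonzero $q\times q$ minor. Setting the other $m-q$ components of $y$ to zero gives a regular parameterization of \eqref{eq:comp}, and Lemma~\ref{lem:param} applies.
\end{rem}

\begin{example}
Let $\psi:\mathbb{R}^d\to\mathbb{R}^d$ be any polynomial map with $\psi(0)=0$ and an invertible Jacobian at $0$, for instance a H\'enon map centered at a fixed point. The compensator $\lambda^+=\psi(\lambda)+p$ is static feedback linearizable, so Theorem~\ref{thm:universal} applies. Every analytic linearizing feedback of $\Sigma_h$ has $d$ states which obey $\lambda^+=\psi(\lambda)$ whenever the plant rests at the origin.
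\end{example}

\begin{example}
Let $\pi$ be a nonconstant real polynomial with $\pi(0)\neq0$, and let \eqref{eq:comp} be the companion form of $\pi(\delta)\lambda^1=p$ with $q=1$. Choose the $\theta_k$ different from the roots of $\pi$. For every analytic linearizing feedback of $\Sigma_h$, the row of $G_u$ belonging to $p_{[2]}$ is divisible by $\pi$. For each root $s_0$ there is thus a complex vector $c\neq0$ with $G_u(s_0)c=0$, and \eqref{eq:linpart} gives $G_x(s_0)c=0$. Along the solution $y(k)=s_0^kc$ of the linear approximation of the closed loop, $x$ and $u$ vanish. With $\pi(s)=s-2$ we obtain a linearizable system for which every analytic linearizing feedback creates an unstable zero from $v$ to $(x,u)$.
\end{example}

\section{LINEARIZATION OF TWO-INPUT SYSTEMS}\label{sec:two}

For an integer $e\geq1$, let $\Sigma^e$ be the system
\begin{equation}\label{eq:two}
\begin{aligned}
x^1_{[e]}&=x^2,\quad x^2_{[e]}=u^1,\quad x^3_{[e]}=x^4,\quad x^4_{[e]}=u^2,\\
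x^5_{[e]}&=2x^4x^5+x^1x^2+x^3,\\
x^6_{[e]}&=3u^2x^6+x^1x^2u^1+x^1x^4+x^3u^1 .
\end{aligned}
\end{equation}
With the $6e$-dimensional state $x_{[0,e-1]}$ it has the form \eqref{eq:sys}, and it consists of $e$ copies of $\Sigma^1$ interleaved in time. We work around the equilibrium
\begin{equation}\label{eq:equil}
x_0=(0,0,1,1,-1,0),\qquad u_0=(0,1).
\end{equation}

\begin{thm}\label{thm:two}
Around the equilibrium \eqref{eq:equil}, the following holds for every $e\geq1$.
\begin{enumerate}
\item $\Sigma^e$ has an analytic linearizing feedback.
\item If a composition of finitely many smooth feedbacks \eqref{eq:feedback} is a linearizing feedback of $\Sigma^e$, then one of them is not endogenous and has at least $e$ states.
\end{enumerate}
\end{thm}

In the proof we write $\sigma=\delta^e$, $a=x^1$, $b=x^3$, and abbreviate $a_j=\sigma^ja$, $b_j=\sigma^jb$. Then $u=(a_2,b_2)$, and the last two equations of \eqref{eq:two} are
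\begin{equation}\label{eq:twoshort}
\sigma x^5=2b_1x^5+\kappa_3,\qquad\sigma x^6=3b_2x^6+\kappa_4 ,
\end{equation}
where
\[
\kappa_3=aa_1+b,\qquad\kappa_4=aa_1a_2+ab_1+ba_2 .
\]
In the linear approximation at \eqref{eq:equil}, and with respect to $\sigma$, the variable $x^5$ has the eigenvalue $2$ and is driven by $(1-2\sigma)b$. The variable $x^6$ has the eigenvalue $3$ and is driven by $(1+\sigma^2)a$. These polynomials do not vanish at the respective eigenvalues, so $\Sigma^1$ is linearly controllable by the Hautus test. Interleaving preserves controllability, so the same holds for $\Sigma^e$.

\subsection{Existence of a Linearizing Feedback}

We prove part (i) of Theorem~\ref{thm:two}.

\begin{proof}
By Lemma~\ref{lem:param} it suffices to find a regular analytic parameterization. We may assume $e=1$, since the substitution $y_{[k]}\mapsto y_{[ek]}$ then gives one for $\Sigma^e$.

For scalar signals $\mu,\gamma$ close to $1$, put
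\[
w_j=\mu_{[j]}\gamma-(-1)^j\mu\gamma_{[j]}
\]
and define $a,b$ by the linear equations
\begin{equation}\label{eq:ab}
\mu=a\mu_{[1]}+b\mu_{[2]},\qquad\gamma=-a\gamma_{[1]}+b\gamma_{[2]} .
\end{equation}
Their determinant $\delta w_1$ is close to $2$. Substituting \eqref{eq:ab} into $w_j$ gives $w_1=b\,\delta w_1$ and $w_j=-a\,\delta w_{j-1}+b\,\delta^2w_{j-2}$ for $j\geq2$. As $w_0=0$, it follows that
\[
w_2=-a\,\delta w_1,\quad w_3=\kappa_3\,\delta^2w_1,\quad w_4=-\kappa_4\,\delta^3w_1 .
\]
Therefore $x^5=\xi^1/\delta w_1$ and $x^6=\xi^2/\delta^2w_1$ satisfy \eqref{eq:twoshort} whenever
\begin{equation}\label{eq:xi}
\xi^{1,+}=2\xi^1+w_3,\qquad\xi^{2,+}=3\xi^2-w_4 .
\end{equation}
The constant solution $\mu=\gamma=1$, $\xi=(-2,0)$ is mapped to \eqref{eq:equil}.

For given $\gamma$, the equations \eqref{eq:xi} form a linear system with the state $(\mu_{[0,3]},\xi)$ and the input $\mu_{[4]}$. It is controllable for $\gamma=1$, because $s^3+1\neq0$ at $s=2$ and $s^4-1\neq0$ at $s=3$. By Proposition~\ref{prop:ltv}, its solutions are parameterized by $\gamma$ and a free scalar signal $\hat y$. After centering $(\hat y,\gamma)$ at the equilibrium, we obtain an analytic parameterization of $\Sigma^1$.

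The linear part of $(\hat y,\gamma)\mapsto(\mu,\gamma)$ is triangular and nonsingular. By \eqref{eq:ab}, the deviations from the equilibrium satisfy, to first order,
\[
\Delta b+\Delta a=(1-\delta^2)\Delta\mu,\quad\Delta b-\Delta a=(1-\delta^2)\Delta\gamma .
\]
Hence the parameterization is regular.
\end{proof}

\subsection{An Invariant Line}

We next show that every linearizing feedback of $\Sigma^e$ solves a Riccati equation of order $e$. From now on, $\cL$ is formed with formal power series. Put
\[
P=\begin{bmatrix}a&b\\1&0\end{bmatrix}.
\]
Since $b=1$ at the equilibrium, the entries of $P^{-1}$ are power series as well.

\begin{prop}\label{prop:line}
For every regular parameterization of $\Sigma^e$ there is a nonzero column $\tau\in\cL^2$ such that $\tau$ and $P\,\sigma\tau$ are proportional.
\end{prop}

\begin{proof}
With the row $\rho=(a,b)$ and the column $\varphi=(a/b,\,1/b)^T$ we have
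\[
\kappa_3/b_1=\rho\,\sigma\varphi,\qquad\kappa_4/b_2=\rho\,(\sigma P)\,\sigma^2\varphi .
\]
By regularity, $\rho$ has a nonempty window $[M,N]$, which is also that of $\varphi$ and $P$. Choose components with $\partial_M\rho\neq0$ and $\tau=\partial_N\varphi\neq0$. Apply Lemma~\ref{lem:mixed} to the two equations \eqref{eq:twoshort}, with the intervals $[M,N+e]$ and $[M,N+2e]$. Since $\sigma P$ depends neither on $y_{[M]}$ nor on $y_{[N+2e]}$, we get
\[
(\partial_M\rho)\,\sigma\tau=0,\qquad(\partial_M\rho)\,(\sigma P)\,\sigma^2\tau=0 .
\]
The kernel of the row $\partial_M\rho$ is one-dimensional. Hence $\sigma\tau$ and $(\sigma P)\sigma^2\tau$ are proportional, and we apply $\sigma^{-1}$.
\end{proof}

\subsection{Compositions of Feedbacks}

Finally, we prove part (ii) of Theorem~\ref{thm:two}. We attach a Lie algebra to each intermediate closed loop and compare the dimensions of these algebras.

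\begin{proof}
Let $\Sigma_0=\Sigma^e,\Sigma_1,\ldots,\Sigma_r$ be the successive closed loops. Suppose that each feedback is endogenous or has fewer than $e$ states. Express all variables by the Brunovsky coordinates of $\Sigma_r$, and regard them as elements of $\cL$.

\emph{Step 1: a chain of spaces of 1-forms.}
Let $\Omega$ be the $\cL$-vector space with the basis $\dd y^j_{[k]}$. Let $\Omega_i\subset\Omega$ be spanned by the differentials of all shifts of the state and input of $\Sigma_i$. Then $\Omega_0\subset\ldots\subset\Omega_r=\Omega$, and we claim that
\begin{equation}\label{eq:steps}
\dim(\Omega_i/\Omega_{i-1})<e,\qquad i=1,\ldots,r .
\end{equation}
For an endogenous feedback, the chain rule gives $\Omega_i=\Omega_{i-1}$. For any other feedback, let $S_{i,T}$ be spanned by the differentials of the state of $\Sigma_i$ and of the shifts $0,\ldots,T-1$ of its input. Then $S_{i,T}\supset S_{i-1,T}$, and both contain $\dd u_{[0,T-1]}$. By regularity, the forms $\dd u^j_{[k]}$ are independent at $y=0$ and hence over $\cL$. Proposition~\ref{prop:count} gives $\dim S_{i,T}=\dim S_{i,0}+2T$, and likewise for $i-1$. Thus $\dim(S_{i,T}/S_{i-1,T})$ is at most the number of states of the feedback. Since $\Omega_i$ is the increasing union of the spaces $\delta^{-T}S_{i,2T}$, \eqref{eq:steps} follows.

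\emph{Step 2: a fundamental matrix.}
Let $g_0,\ldots,g_{e-1}$ be $2\times2$ matrices of new indeterminates, and let $\tL=\cL(g_0,\ldots,g_{e-1})$. Extend $\delta$ to an automorphism of $\tL$ by
\[
\delta g_k=g_{k+1}\ \ (k<e-1),\qquad\delta g_{e-1}=P^{-1}g_0 .
\]
Then $g_k=P_{[k]}\,\sigma g_k$. Let $\cC\subset\tL$ be the fixed field of $\sigma$. It satisfies $\delta\cC=\cC$ and may be larger than $\mathbb{R}$.

Let $\tO$ be the $\tL$-vector space whose basis consists of the $\dd y^j_{[k]}$ and the entries of the $\dd g_k$. Both $\dd$ and $\delta$ extend to this setting and commute. Put
\[
\cT=\Span_{\tL}\{\dd c:c\in\cC\},\qquad\tO_i=\tL\Omega_i+\cT .
\]
These spaces are mapped onto themselves by $\delta$ and are spanned by exact forms. The bound \eqref{eq:steps} also holds for the $\tO_i$. Moreover,
\begin{equation}\label{eq:torsion}
\tL\Omega\cap\cT=0 .
\end{equation}
Indeed, all $\sigma$-shifts of an element of $\cT$ lie in the span of finitely many forms $\dd c$. In contrast, the $\sigma$-shifts of a nonzero element of $\tL\Omega$ involve $\dd y_{[k]}$ with increasing $k$ and are independent.

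Let $\omega_k$ be the trace-free part of $g_k^{-1}\dd g_k$. We regard $\omega=(\omega_0,\ldots,\omega_{e-1})$ as an element of $\fg\otimes_{\cC}\tO$, where $\fg=\mathfrak{sl}_2(\cC)^e$. We have
\begin{gather}
\dd\omega_k=-\omega_k\wedge\omega_k,\label{eq:MC}\\
\sigma(g_k^{-1}\dd g_k)=g_k^{-1}\dd g_k-g_k^{-1}(\dd P_{[k]})P_{[k]}^{-1}g_k .\label{eq:omega}
\end{gather}
Modulo $\tO_0$, the shift $\delta$ therefore permutes the $\omega_k$ cyclically, and $\sigma$ fixes them.

\emph{Step 3: a chain of Lie algebras.}
Let $\fh_i$ be the smallest $\cC$-subspace of $\fg$ such that the class of $\omega$ lies in $\fh_i\otimes_{\cC}(\tO/\tO_i)$. If $K_1,K_2,\ldots$ is a basis of $\fh_i$, then
\[
\omega\equiv\sum\nolimits_jK_j\,\eta^j\pmod{\tO_i},
\]
where the classes $\eta^j$ form a $\cC$-basis of the $\cC$-span of the components of $\omega$ modulo $\tO_i$. They are fixed by $\sigma$. They are also independent over $\tL$. Otherwise, take a shortest relation with one coefficient equal to $1$ and subtract its $\sigma$-shift. This shows that all its coefficients lie in $\cC$, which is impossible.

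Hence $\dim\fh_i$ is the $\tL$-rank of the components of $\omega$ modulo $\tO_i$, and \eqref{eq:steps} gives
\begin{equation}\label{eq:hsteps}
\fh_i\subset\fh_{i-1},\qquad\dim\fh_{i-1}-\dim\fh_i<e .
\end{equation}
Since $\delta$ permutes the classes of the $\omega_k$ cyclically, minimality implies that $\fh_i$ is invariant under
\begin{equation}\label{eq:cyclic}
(Y_0,\ldots,Y_{e-1})\mapsto(\delta Y_{e-1},\delta Y_0,\ldots,\delta Y_{e-2}).
\end{equation}

We show that $\fh_i$ is a Lie subalgebra. Let $l$ be a $\cC$-linear functional on $\fg$ vanishing on $\fh_i$, so that $l(\omega)\in\tO_i$. As $\tO_i$ is spanned by exact forms, $\dd(l(\omega))$ vanishes in $\bigwedge^2(\tO/\tO_i)$. The differentials of the coefficients of $l$ lie in $\cT\subset\tO_i$. Hence \eqref{eq:MC} yields
\[
\sum\nolimits_{j<k}l([K_j,K_k])\,\eta^j\wedge\eta^k=0 .
\]
It follows that $l([K_j,K_k])=0$ for every such $l$, i.e. $[K_j,K_k]\in\fh_i$.

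\emph{Step 4: $\fh_0=\fg$.}
The matrix of 1-forms $\vartheta=(\dd g_0)g_0^{-1}$ satisfies
\begin{equation}\label{eq:theta}
\sigma\vartheta=P^{-1}\vartheta P-P^{-1}\dd P .
\end{equation}
Together with the differential of \eqref{eq:two}, this is a linear system with the state $\chi=(\dd x,\vartheta)_{[0,e-1]}$ and the input $\dd u$. Its coefficients are power series.

At $y=0$ this system is controllable. Indeed, there $P$ exchanges the two coordinates. The term $P^{-1}\dd P$ ranges over all matrices with zero first row, and conjugation by $P$ maps these onto all matrices with zero second row. Thus \eqref{eq:theta} is controllable from $(\dd a,\dd b)$. Its eigenvalues $\pm1$ with respect to $\sigma$ differ from the eigenvalues $0,2,3$ of \eqref{eq:two}, so the Hautus test applies to the combined system. Consequently, its reachability matrix has full rank over $\tL$.

By \eqref{eq:torsion}, the shifts of $\dd u$ remain independent in $\tO/\cT$. Proposition~\ref{prop:count}, applied in $\tO/\cT$, shows that
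\begin{equation}\label{eq:indep}
\chi,\ \dd u,\ \dd u_{[1]},\ldots\ \text{ are independent modulo }\cT .
\end{equation}
Let $W$ be the $\tL$-span of $\dd x_{[0,e-1]},\dd u,\dd u_{[1]},\ldots$ Then $\sigma W\subset W$, every element of $\tL\Omega_0$ is moved into $W$ by a power of $\sigma$, and $\sigma\omega\equiv\omega$ modulo $W$ by \eqref{eq:omega}. If $\fh_0\neq\fg$, then $l(\omega)\in\tL\Omega_0+\cT$ for a nonzero $\cC$-linear functional $l$. Applying a high power of $\sigma$ gives $l(\omega)\in W+\cT$. But $l(\omega)$ is a nontrivial $\tL$-combination of the entries of $\vartheta_{[0,e-1]}$, which contradicts \eqref{eq:indep}.

\emph{Step 5: $\fh_r\neq\fg$.}
Take $\tau$ from Proposition~\ref{prop:line}. The column $\sigma(g_0^{-1}\tau)=g_0^{-1}P\,\sigma\tau$ is proportional to $g_0^{-1}\tau$. Normalizing one entry to $1$, we obtain $\tau=\nu\,g_0c$ with $0\neq\nu\in\tL$ and $0\neq c\in\cC^2$. The entries of $\dd\tau$ lie in $\Omega=\Omega_r$ and those of $\dd c$ in $\cT$. Differentiating therefore gives
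\[
g_0^{-1}(\dd g_0)\,c\equiv-(\dd\nu/\nu)\,c\pmod{\tO_r}.
\]
Thus $\det(c,\omega_0c)\in\tO_r$. As $Y\mapsto\det(c,Yc)$ is a nonzero functional on $\mathfrak{sl}_2(\cC)$, we have $\fh_r\neq\fg$.

Now let $i$ be the first index with $\fh_i\neq\fg$. By \eqref{eq:hsteps}, $\fh_i$ has codimension less than $e$ in $\fg$. By Proposition~\ref{prop:lie}, its codimension is at least $e$. This contradiction completes the proof.
\end{proof}

\begin{cor}
None of the linearizable two-input systems $\Sigma^e$ is flat around \eqref{eq:equil}.
\end{cor}

\begin{proof}
For a flat parameterization, $y$ is a function of shifts of $(x,u)$. Taking linear parts and using \eqref{eq:linpart} shows that $G_u$ has a rational left inverse, so the parameterization is regular. The linearizing feedback constructed from it in Lemma~\ref{lem:param} is endogenous, which contradicts Theorem~\ref{thm:two}~(ii).
\end{proof}

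\begin{thebibliography}{99}

\bibitem{Charlet}
B. Charlet, J. L\'evine, and R. Marino, ``On dynamic feedback linearization,'' \emph{Systems \& Control Letters}, vol. 13, pp. 143--151, 1989.

\bibitem{Fliess95}
M. Fliess, J. L\'evine, P. Martin, and P. Rouchon, ``Flatness and defect of non-linear systems: introductory theory and examples,'' \emph{Int. J. Control}, vol. 61, pp. 1327--1361, 1995.

\bibitem{Fliess99}
M. Fliess, J. L\'evine, P. Martin, and P. Rouchon, ``A Lie-B\"acklund approach to equivalence and flatness of nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 44, pp. 922--937, 1999.

\bibitem{Aranda}
E. Aranda-Bricaire and C. H. Moog, ``Linearization of discrete-time systems by exogenous dynamic feedback,'' \emph{Automatica}, vol. 44, pp. 1707--1717, 2008.

\bibitem{Diwold}
J. Diwold, B. Kolar, and M. Sch\"oberl, ``A trajectory-based approach to discrete-time flatness,'' \emph{IEEE Control Systems Letters}, vol. 6, 2022. arXiv:2012.08170.

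\bibitem{Guillot}
P. Guillot and G. Mill\'erioux, ``Flatness and submersivity of discrete-time dynamical systems,'' \emph{IEEE Control Systems Letters}, vol. 4, pp. 337--342, 2020.

\bibitem{Ollivier}
F. Ollivier and B. Sadik, ``A subsystem of a flat system of differential dimension 2 is flat,'' arXiv:1702.00264, 2017.

\bibitem{SKS}
J. Schrotshamer, B. Kolar, and M. Sch\"oberl, ``Flatness of two-input discrete-time systems and their linearization,'' arXiv preprint, October 2025.

\bibitem{SKSmulti}
J. Schrotshamer, B. Kolar, and M. Sch\"oberl, ``On the exact linearization of multi-input discrete-time flat systems,'' arXiv:2610.08697, 2026.

\bibitem{KolarTest}
B. Kolar, J. Diwold, and M. Sch\"oberl, ``Necessary and sufficient conditions for difference flatness,'' \emph{IEEE Trans. Automat. Control}, vol. 68, 2023. arXiv:1909.02868.

\bibitem{SKStest}
J. Schrotshamer, B. Kolar, and M. Sch\"oberl, ``Testing backward-flatness of nonlinear discrete-time systems,'' arXiv:2602.08385, 2026.

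\bibitem{Rouchon}
P. Rouchon, ``Necessary condition and genericity of dynamic feedback linearization,'' \emph{J. Math. Systems, Estimation, and Control}, vol. 4, 1994.

\bibitem{Sluis}
W. M. Sluis, ``A necessary condition for dynamic feedback linearization,'' \emph{Systems \& Control Letters}, vol. 21, pp. 277--283, 1993.

\bibitem{KolarDec}
B. Kolar, M. Sch\"oberl, and J. Diwold, ``Differential-geometric decomposition of flat nonlinear discrete-time systems,'' \emph{Automatica}, vol. 132, 2021. arXiv:1907.00596.

\bibitem{vdPS}
M. van der Put and M. F. Singer, \emph{Galois Theory of Difference Equations}, Lecture Notes in Mathematics 1666. Springer, 1997.

\bibitem{Singer}
M. F. Singer, ``Solving homogeneous linear differential equations in terms of second order linear differential equations,'' \emph{Amer. J. Math.}, vol. 107, pp. 663--696, 1985.

\bibitem{Nishioka}
S. Nishioka, ``Decomposable extensions of difference fields,'' \emph{Funkcialaj Ekvacioj}, vol. 53, 2010.

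\end{thebibliography}

\appendix

The following facts are standard in substance. We prove them in the form used above. For a time-varying pair $(A,B)$ with $n$ states, the \emph{reachability matrix} is
\[
R=\big[B_{[-1]},\,A_{[-1]}B_{[-2]},\,\ldots,\,A_{[-1]}\cdots A_{[-n+1]}B_{[-n]}\big].
\]

\begin{prop}\label{prop:ltv}
Consider $\bar x^+=A\bar x+B\bar u+c$ with $\dim(\bar x)=n$ and a scalar input $\bar u$. Let $A,B,c$ be analytic functions of finitely many shifts of a signal $\eta$, and let $(A,B)$ be controllable for a constant signal $\eta_0$. Then there is a row $C$, analytic in finitely many shifts of $\eta$, with the following property for all $\eta$ close to $\eta_0$. The output $\hat y=C\bar x$ maps the solutions bijectively onto the arbitrary scalar sequences. The inverse is affine in $\hat y_{[0,n]}$ with coefficients analytic in finitely many shifts of $\eta$, and $\hat y_{[n]}$ has the coefficient $1$ in $\bar u$.
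\end{prop}

\begin{proof}
The matrix $R$ is invertible near $\eta_0$. Let $C$ be the last row of $R^{-1}$. In $\bar x_{[k]}$, the coefficient of $\bar u_{[k-l]}$, $1\leq l\leq k\leq n$, is the $l$th column of $R_{[k]}$. Hence $\hat y_{[0,n-1]}$ and $\hat y_{[n]}-\bar u$ are affine functions of $\bar x$. At $\eta_0$, the map $\bar x\mapsto\hat y_{[0,n-1]}$ is, up to a translation, the usual transformation to controller form. It is thus invertible near $\eta_0$, and $(\bar x,\bar u)\mapsto\hat y_{[0,n]}$ transforms the system into a shift-chain.
\end{proof}

\begin{prop}\label{prop:count}
Let $\delta$ be a field automorphism, acting semilinearly and bijectively on a vector space. Let an $n$-tuple $\chi$ and an $m$-tuple $\upsilon$ of vectors satisfy $\delta\chi=A\chi+B\upsilon$, and put $S_T=\Span\{\chi,\upsilon_{[0,T-1]}\}$. If $\dim S_T\geq mT$ for all $T$, then $\dim S_T=\dim S_0+mT$. If in addition $R$ has rank $n$, then $\dim S_0=n$.
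\end{prop}

\begin{proof}
We have $\delta S_T\subset S_{T+1}$. If the components of $\upsilon_{[T]}$ were dependent modulo $S_T$, the same would hold for all larger $T$. Then $\dim S_T$ would eventually grow by at most $m-1$ per step, contradicting the assumption. This proves the first claim. Next, $\chi\equiv R\,(\upsilon_{[-1]},\ldots,\upsilon_{[-n]})^T$ modulo $\delta^{-n}S_0$, and by the first claim these shifts of $\upsilon$ are independent modulo $\delta^{-n}S_0$. Hence a relation $l\chi=0$ implies $lR=0$ and so $l=0$.
\end{proof}

\begin{prop}\label{prop:lie}
Let $\cC$ be a field of characteristic zero with an automorphism $\delta$. Every proper Lie subalgebra $\fh$ of $\fg=\mathfrak{sl}_2(\cC)^e$ that is invariant under \eqref{eq:cyclic} has codimension at least $e$.
\end{prop}

\begin{proof}
Let $\pi_0,\ldots,\pi_{e-1}$ be the projections of $\fh$ to the factors. By invariance, their images have the same dimension. If they are proper, then $\dim\fh\leq2e$ and we are done.

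Otherwise, every $\pi_k$ maps the radical of $\fh$ to a solvable ideal of $\mathfrak{sl}_2(\cC)$, that is, to zero. Thus $\fh$ is a direct sum of simple ideals. Each $\pi_k$ is an isomorphism on exactly one of them and vanishes on the others. Each simple ideal has at least one nonzero projection, and hence has dimension $3$. If it had only one, it would be a factor of $\fg$, and invariance would give $\fh=\fg$. So there are at most $e/2$ simple ideals, and $\dim\fh\leq3e/2\leq2e$.
\end{proof}

\end{document}
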